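# Discounted Online Least Squares with an Unknown Discount Matrix: Sharp Rates and the Limits of the Prefix–Endpoint Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

For strongly convex losses, an unknown scalar discount costs $\Theta(\log N)$ excess regret when every prefix of an $N$-round run is evaluated, and $\Theta(\log\log N)$ when only the endpoint is. The upper bounds are dimension-free. We study squared losses with labels in the unit ball of $\mathbb R^d$ and let the discount be an unknown symmetric matrix, so that different directions may be forgotten at different rates.

For every $d\ge2$, the endpoint price is $\Theta(\log N\min\{d^2,\log N\})$. The prefix price is $\Theta(d\log N\min\{d,\log N/\log\log N\})$ for $2\le d\le N^{1/2-\varepsilon}$ with $\varepsilon>0$ fixed, and $\Theta(\sqrt N)$ for $d\ge\sqrt N$. The separation between the protocols thus vanishes in the plane and returns in high dimension as $\log^2N$ against $\sqrt N$. In the plane, if the eigenvectors are known up to an angle $\alpha$, the endpoint price is $\Theta(\log\log N+\log(1+N\alpha^2))$. All lower bounds hold for randomized full-feedback learners.

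## 1 Introduction

A vector forecast often serves several purposes. One linear combination of its coordinates may be judged over a long history, and another over the last few rounds. The forecaster may know neither the combinations nor their memory lengths. We model this by weighting the error of round $t$ with $\Lambda^{T-t}$, where the symmetric matrix $\Lambda$ is chosen after the run, and we ask what not knowing $\Lambda$ costs.

Anonymous (2026) determine the order of this cost for $\Lambda=\lambda I$. The excess over a known-discount benchmark is $\Theta(\log N)$ under prefix-uniform evaluation and $\Theta(\log\log N)$ at a single endpoint. Earlier guarantees that hold for many discounts at once also use scalar weights (Kapralov & Panigrahy, 2011; Yang et al., 2026a;b). A known eigenbasis reduces the matrix problem to scalar ones.

An unknown eigenbasis raises three questions. Does the doubly logarithmic rate survive? Do the rates remain dimension-free? How accurately must the basis be known? The first two answers are negative, and we answer the third for endpoint evaluation in the plane.

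The lower bounds come from an interaction between two evaluations. A short-memory evaluation forces the learner to copy a persistent signal into its forecast. A long-memory evaluation then inspects a hidden direction in which the signal cancels. To avoid regret there, the learner must solve a linear regression whose features are its own forecasts. Neither unknown causes this difficulty alone.

**Table 1:** Order of the worst-case excess, with $L=\log N$. The first row is due to Anonymous (2026). The others are proved here.

| Discounts | Endpoint | Prefix |
|---|---|---|
| scalar | $\log L$ | $L$ |
| matrix, $2\le d\le\sqrt L$ | $d^2L$ | $d^2L$ |
| matrix, $\sqrt L\le d\le L/\log L$ | $L^2$ | $d^2L$ |
| matrix, $L/\log L\le d\le N^{1/2-\varepsilon}$ | $L^2$ | $dL^2/\log L$ |
| matrix, $d\ge\sqrt N$ | $L^2$ | $\sqrt N$ |

For squared losses with labels in the unit ball, we prove the following.

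- We give matching bounds in every regime of Table 1. The endpoint rate $\log^2N$ and the prefix rate $\sqrt N$ are attained by gradient descent with preset step sizes. For $d\ge\sqrt N$, no aggregation method improves on these rules by more than a constant factor.
- Rank-one discounts already force the collapse in the plane and both rates in the last row.
- In the plane, the $\log\log N$ endpoint price survives exactly when the eigenvectors are known to within $\mathrm{polylog}(N)/\sqrt N$.

## 2 Related Work

### 2.1 Unknown Discounts

Chernov & Zhdanov (2010) study discounted prediction with the discount supplied. Kapralov & Panigrahy (2011) combine predictors across time scales, and Yang et al. (2026a) use their method to cover an interval of discounts for convex losses. Yang et al. (2026b) derive uniform discounted bounds from interval regret.

Our starting point is Anonymous (2026). We take from it the two protocols, the benchmark function $K_T$, and the idea of playing a long memory against a short one. Its lower bounds hide a time position or a scale. Ours hide a direction.

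### 2.2 Directional Forgetting and Unknown Evaluators

Separate forgetting factors for separate components appear in Bayesian forecasting (Ameen & Harrison, 1985) and recursive least squares (Vahidi et al., 2005), where the designer chooses them. One forecast scored by several losses is studied by Chernov & Vovk (2009) and in U-calibration (Kleinberg et al., 2023). We know of no earlier minimax analysis with an unknown discount matrix.

### 2.3 Online Regression and Defensive Forecasting

Online regression has regret of order $d\log N$ in dimension $d$ and $\sqrt N$ in Hilbert space (Vovk, 2001; 2006). Gaillard et al. (2019) prove regression lower bounds with the van Trees inequality (Gill & Levit, 1995), and we use the same integration by parts. Our game supplies no features, so the construction must force the learner to create them.

The upper bounds use defensive forecasting (Vovk et al., 2005; Chernov et al., 2010), the least-squares potential (Lai & Wei, 1982), and the usual gradient-descent telescoping (Hazan et al., 2007). Lemmas 1–3 are versions of these known tools, proved here for completeness.

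## 3 Discounted Regret under an Unknown Discount Matrix

### 3.1 Notation

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$, and let $L=\log N$. A *discount matrix* is a symmetric matrix with spectrum in $[0,1)$, with the convention $\Lambda^0=I$. Put

$$S_t(\lambda)=\sum_{j<t}\lambda^j,\qquad K_T(\lambda)=\sum_{t\le T}\frac{\lambda^{T-t}}{S_t(\lambda)}.$$

Then $K_T(0)=1$. Lemma 2 of Anonymous (2026) gives $K_T\le2+\log T$ and $K_T=1+\lambda^T(\sum_{t\le T}S_t^{-1}-1)$. Hence

$$K_T(\lambda)\le\min\{2+\log T,\ 1+T\lambda^T\}.\tag{1}$$

Throughout, $N$ exceeds a sufficiently large constant. This constant and all implied constants are absolute, except that they may depend on $\varepsilon$ where it appears.

### 3.2 Task Definition and Evaluation Protocols

In round $t$ the learner chooses $x_t\in\mathbb R^d$ and then sees $y_t\in\mathbb B$. With $\|z\|_M^2=z^\top Mz$, its regret against $u\in\mathbb R^d$ is

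$$R_T^\Lambda(u)=\frac12\sum_{t\le T}\Big(\|x_t-y_t\|^2_{\Lambda^{T-t}}-\|u-y_t\|^2_{\Lambda^{T-t}}\Big).$$

For a vector $v$ and a number $c$, define

$$r_t(v,c)=\tfrac12\langle v,x_t-y_t\rangle^2-\tfrac12(c-\langle v,y_t\rangle)^2,\qquad \rho_T^\lambda(v,c)=\sum_{t\le T}\lambda^{T-t}r_t(v,c).$$

If $(v_i)$ is an orthonormal eigenbasis with eigenvalues $\lambda_i$, then

$$R_T^\Lambda(u)=\sum_i\rho_T^{\lambda_i}(v_i,\langle v_i,u\rangle).\tag{2}$$

Each term is largest when its comparator is the discounted mean of $\langle v_i,y_t\rangle$. In upper bounds we always take this comparator, which lies in $[-1,1]$.

The benchmark is $B_T(\Lambda)=2\sum_\lambda K_T(\lambda)$, summed over the *distinct* eigenvalues. For $\Lambda=\lambda I$, it is the benchmark of Anonymous (2026) with curvature $\mu=1$ and gradient bound $G=2$. The prefix price is

$$\Delta^{\rm P}_{N,d}=\inf_A\ \sup_{y_{1:N},\,u,\,\Lambda,\,T\le N}\big[\mathbb E_AR_T^\Lambda(u)-B_T(\Lambda)\big]_+.$$

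The endpoint price $\Delta^{\rm E}_{N,d}$ is the same quantity with $T=N$.

### 3.3 Assumptions

The learner knows $N$, $d$ and the protocol, and never receives $\Lambda$. Observing $y_t$ is equivalent to observing one gradient of $\frac12\|x-y_t\|^2$, and it reveals that entire function. The lower bounds place no restriction on randomization, memory or computation. The upper bounds are deterministic, play in $\mathbb B$, and hold on every label sequence.

## 4 Algorithms: Averaging and Defensive Forecasting

**Averaging.** Given numbers $n_t\ge1$, set

$$z_1=0,\qquad z_{t+1}=z_t+(y_t-z_t)/n_t.\tag{3}$$

These points lie in $\mathbb B$. The *constant rule* plays $z_t$ with $n_t=\sqrt N$. The *countdown rule* plays $z_t$ with

$$n_t=\max\{1,\min\{t/2,\ (N-t)/(6L)\}\}.$$

**Defensive forecasting.** Write $\xi_t=y_t-x_t$. A *test* chooses, from the past, a continuous map $\beta_t:\mathbb B\to\mathbb R^d$. Its score is

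$$M_T=\sum_{t\le T}\Big(\langle\beta_t(x_t),\xi_t\rangle-\tfrac12\|\beta_t(x_t)\|^2\Big).$$

Take countably many tests with uniformly bounded maps and positive priors $\pi$ of total mass at most one. The *defensive rule* plays a fixed point of $x\mapsto\Pi_{\mathbb B}(x+\Phi_t(x))$, where $\Pi_{\mathbb B}$ is Euclidean projection and

$$\Phi_t(x)=\sum_{\text{tests}}\pi\,e^{M_{t-1}-\langle\beta,x\rangle-\|\beta\|^2/2}\,\frac{\sinh\|\beta\|}{\|\beta\|}\,\beta,\qquad\beta=\beta_t(x).$$

The ratio is read as $1$ at $\beta=0$. We make no efficiency claim for this rule.

**Regression tests.** Let $\phi_t=(1,x_t)\in\mathbb R^{d+1}$. A regression test has weights $\psi_t\in[0,1]$ and a matrix $V_0\succeq I$ that is determined before its first nonzero weight. It uses

$$V_t=V_0+\sum_{j\le t}\psi_j\phi_j\phi_j^\top,\qquad Z_t=\sum_{j\le t}\psi_j\phi_j\xi_j^\top,\qquad \beta_t=\psi_tZ_{t-1}^\top V_t^{-1}\phi_t.$$

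This map is continuous in $x_t$ and has norm at most $4N$.

For each $T\le N$, *octave* $o\ge0$ consists of the rounds with $2^o\le T-t<2^{o+1}$. Let $C_o$ be the sum of $\phi_t\phi_t^\top$ over that octave. Put $g=\lfloor\frac14\log_2L\rfloor$ and $\delta=L^{-2^g}/g$. Octaves with the same value of $\lfloor o/g\rfloor$ form a *group*.

Algorithm $\mathcal D$ is the defensive rule with the following tests for every $T$. All weights vanish after $T$.

1. **Grid tests.** For every multiple $\lambda\in[0,1]$ of $N^{-2}$, take $\psi_t=\lambda^{T-t}$ and $V_0=I$.
2. **Plain octave tests.** For every nonempty octave $o$ and integer $k\ge0$, take $\psi_t=(2-(T-t)/2^o)^k$ on the octave, zero elsewhere, and $V_0=I$.
3. **Regularized octave tests.** Take the same weights and $V_0=I+\delta\sum C_{o'}$, summed over the octaves $o'>o$ in the group of $o$.

Each family receives mass $1/3$, distributed proportionally to $2^{-k}$ in $k$ and uniformly in the other indices. Thus $\log(1/\pi)=O(L+k)$, with $k=0$ for grid tests.

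## 5 Main Results

Appendix A states the supporting results. Appendices B–D contain the proofs.

### 5.1 Known Rates

**Proposition 1.** *A learner that knows $\Lambda$ can guarantee $R_T^\Lambda(u)\le B_T(\Lambda)$ for all $T$ and $u$. The same holds if $\Lambda=\lambda\Pi$, where $\lambda$ is known and the orthogonal projector $\Pi$ is not.*

An unknown direction therefore has no price when its discount is known.

### 5.2 Upper Bounds for an Unknown Matrix

**Theorem 1.** *The following hold for all label sequences, comparators and discount matrices.*

*(a) If $\Lambda$ has $q$ distinct eigenvalues, $\mathcal D$ has $R_T^\Lambda(u)=O(dL\min\{q,L/\log L\})$ for all $T\le N$.*

*(b) The constant rule has $R_T^\Lambda(u)\le\frac92\sqrt N$ for all $T\le N$.*

*(c) The countdown rule has $R_N^\Lambda(u)=O(L^2)$.*

### 5.3 Lower Bounds: the Separation Vanishes and Returns

**Theorem 2 (Single-endpoint protocol).** *For every $d\ge2$,*

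$$\Delta^{\rm E}_{N,d}=\Theta\big(L\min\{d^2,L\}\big).$$

**Theorem 3 (Prefix-uniform protocol).** *Fix $\varepsilon\in(0,1/2)$. Then*

$$\Delta^{\rm P}_{N,d}=\begin{cases}\Theta\big(dL\min\{d,L/\log L\}\big),&2\le d\le N^{1/2-\varepsilon},\\ \Theta(\sqrt N),&d\ge\sqrt N.\end{cases}$$

*Moreover, $\Delta^{\rm P}_{N,d}=\Omega(\min\{d,\sqrt N\})$ for every $d\ge2$.*

Between $N^{1/2-\varepsilon}$ and $\sqrt N$, these bounds determine the prefix price only up to a factor $O(L^2)$.

The rates count blocks of rounds, each of which costs the learner a constant. A hidden direction has order $d$ coordinates, and each coordinate can be probed at order $L$ signal strengths. Separating the memories of different hidden directions leaves room for order $\min\{d,L/\log L\}$ of them. At a fixed endpoint, the learner can be forced to react only on blocks of length at least of order $(N-t)/L$. Only order $L^2$ such blocks fit.

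**Corollary 1 (One direction suffices).** *Restrict the evaluation to discount matrices of rank one. For $d\ge2$, the endpoint price is $\Theta(L\min\{d,L\})$. The prefix price is $\Theta(dL)$ for $2\le d\le N^{1/2-\varepsilon}$ and $\Theta(\sqrt N)$ for $d\ge\sqrt N$.*

### 5.4 The Benchmark and the Accuracy of the Basis

Theorem 1 bounds the regret itself, while the lower bounds hold after subtracting $B_T$. The true known-$\Lambda$ minimax regret lies between $0$ and $B_T$. Theorems 2–3 and Corollary 1 therefore also hold with that minimax value as the benchmark.

For $d=2$ and $\alpha\in[0,\pi/4]$, let $\Delta_N^{\rm E}(\alpha)$ be the endpoint price, relative to $B_N$, when $\Lambda$ must have an eigenbasis obtained by rotating the coordinate axes through an angle of at most $\alpha$. The learner knows $\alpha$.

**Theorem 4.** *Uniformly in $\alpha\in[0,\pi/4]$,*

$$\Delta_N^{\rm E}(\alpha)=\Theta\big(\log\log N+\log(1+N\alpha^2)\big).$$

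In particular, an angular uncertainty of $N^{-0.49}$ already raises the price to order $\log N$.

## 6 Conclusion

The doubly logarithmic price of an unknown discount depends on knowing the directions in which forgetting acts. In the plane it tolerates an angular error of $\mathrm{polylog}(N)/\sqrt N$ and no more. With an unknown basis, the protocols have prices of the same order for $2\le d\le\sqrt{\log N}$, and the best dimension-free prices are $\log^2N$ and $\sqrt N$. The logarithmic factors of the prefix price just below $d=\sqrt N$ remain open, as does an efficient version of Theorem 1(a).

## A Deferred Results

**Lemma 1.** *Let $z_t$ follow (3), and put $D_t=c-\langle v,z_t\rangle$. A learner playing $z_t$ has*

$$\rho_T^\lambda(v,c)\le\frac{\lambda^{T-1}(n_1-1)c^2}2+\sum_{t=2}^T\frac{\lambda^{T-t}(n_t-1-\lambda n_{t-1})D_t^2}2+\sum_{t\le T}\frac{\lambda^{T-t}\langle v,y_t-z_t\rangle^2}{2n_t}.\tag{4}$$

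*If $n_t=S_t(\gamma)$ with $0\le\gamma\le\lambda$, the first two terms are nonpositive.*

**Lemma 2.** *The defensive rule is well defined, and every test satisfies $M_T\le\log(1/\pi)$ for all $T$.*

**Lemma 3.** *For a regression test used by the defensive rule, the matrix $\Gamma=Z_T^\top V_T^{-1}Z_T\succeq0$ satisfies*

$$\operatorname{tr}\Gamma\le4\log\frac{\det V_T}{\det V_0}+2\log\frac1\pi.\tag{5}$$

*For all $v$ and $c$, with $\theta=(c,-v)$ and $D_t=c-\langle v,x_t\rangle$,*

$$\sum_{t\le T}\psi_t\Big(\langle v,\xi_t\rangle D_t-\tfrac14D_t^2\Big)\le v^\top\Gamma v+\tfrac14\theta^\top V_0\theta.\tag{6}$$

The new lower bounds share one construction. Call $N-t$ the *age* of round $t$. Fix positive integers $m,n,s$ with $n+2m-1\le d$, and a number $\mathcal E\ge\max\{100,mn\}$. A *schedule* consists of $m$ disjoint windows, in chronological order, and numbers $H_j\ge2$, such that:

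- Window $j$ consists of $ns$ consecutive blocks of nonincreasing lengths, each at least $16\cdot2^s\mathcal E$.
- Ages in window $j$ lie in $[1,H_j]$, and ages in earlier windows are at least $2LH_j$.

A deterministic learner is *responsive* if, for every block, with length $b$ and last round $T$,

$$\rho_T^{1-1/b}(e_i,c)\le\mathcal E/100$$

for all label sequences, all $i\le n$ and all $c\in[0,1]$.

**Proposition 2.** *For every schedule and responsive learner, there are labels, a comparator $u$, and a rank-$m$ discount matrix with nonzero eigenvalues $1-1/H_j$ such that*

$$R_N^\Lambda(u)\ge\frac{mns}{12800}-\frac m2.$$

*When $d=2$, its eigenvectors are within angle $\mathcal E^{-1/2}$ of the axes.*

## B Proofs for Sections 5.1 and 5.2

**Proof of Lemma 1.** Since $D_{t+1}=D_t-\langle v,y_t-z_t\rangle/n_t$, expanding the squares gives

$$r_t(v,c)=\frac{n_t-1}2D_t^2-\frac{n_t}2D_{t+1}^2+\frac{\langle v,y_t-z_t\rangle^2}{2n_t}.$$

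Sum with weights $\lambda^{T-t}$ and discard the term in $D_{T+1}^2$. For $n_t=S_t(\gamma)$, we have $n_1=1$ and $n_t-1=\gamma n_{t-1}$. ∎

**Proof of Proposition 1.** On the eigenspace of $\lambda$, play the projection of (3) with $n_t=S_t(\lambda)$. Sum (4) over an orthonormal basis of that space. Since $\|y_t-z_t\|\le2$, the total is at most $2K_T(\lambda)$.

For $\Lambda=\lambda\Pi$, play this average in all directions. The range of $\Pi$ is handled as above. A nonzero kernel counts only the last round and contributes at most $2=2K_T(0)$. ∎

**Proof of Lemma 2.** The series defining $\Phi_t$ converges uniformly, so Brouwer's theorem supplies a fixed point $x$. The projection condition gives $\langle\Phi_t(x),y-x\rangle\le0$ for all $y\in\mathbb B$.

By convexity of the exponential, for $y\in\mathbb B$,

$$e^{\langle\beta,y\rangle}\le\ell_\beta(y):=\cosh\|\beta\|+\frac{\sinh\|\beta\|}{\|\beta\|}\langle\beta,y\rangle.$$

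Hoeffding's lemma, applied to a variable with values $\pm\|\beta\|$ and mean $\langle\beta,x\rangle$, gives $\ell_\beta(x)\le e^{\langle\beta,x\rangle+\|\beta\|^2/2}$. The affine function

$$F(y)=\sum_{\text{tests}}\pi e^{M_{t-1}-\langle\beta,x\rangle-\|\beta\|^2/2}\ell_\beta(y)$$

has gradient $\Phi_t(x)$. Therefore

$$\sum\pi e^{M_t}\le F(y_t)\le F(x)\le\sum\pi e^{M_{t-1}}.$$

The initial sum is at most one, so every term stays at most one. ∎

**Proof of Lemma 3.** Let $F_t=\operatorname{tr}(Z_t^\top V_t^{-1}Z_t)$. The Sherman–Morrison formula implies

$$V_{t-1}^{-1}-V_t^{-1}\succeq\psi_tV_t^{-1}\phi_t\phi_t^\top V_t^{-1}.$$

Expanding $Z_t$ and using $\psi_t\le1$ and $\|\xi_t\|\le2$, we obtain

$$F_t\le F_{t-1}-\|\beta_t\|^2+2\langle\beta_t,\xi_t\rangle+4\psi_t\phi_t^\top V_t^{-1}\phi_t.$$

Also $\psi_t\phi_t^\top V_t^{-1}\phi_t=1-\det V_{t-1}/\det V_t\le\log(\det V_t/\det V_{t-1})$. Summing and applying Lemma 2 proves (5).

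Since $D_t=\langle\theta,\phi_t\rangle$, the left side of (6) equals $\theta^\top Z_Tv-\frac14\theta^\top(V_T-V_0)\theta$. Completing the square in $\theta$ proves (6). ∎

**Proof of Theorem 1(a).** Fix $T$, a unit eigenvector $v$ with eigenvalue $\lambda$, and $|c|\le1$. We have

$$r_t=\langle v,\xi_t\rangle D_t-\tfrac12D_t^2,\qquad|r_t|\le2,\qquad\|\theta\|^2\le2.$$

Moreover,

$$\log\det\Big(I+\sum_{t\le N}\phi_t\phi_t^\top\Big)\le(d+1)\log(1+2N).\tag{7}$$

*The bound $O(qdL)$.* Rounding $\lambda$ to the grid changes each weight by at most $1/N$. The corresponding grid test gives $\rho_T^\lambda(v,c)\le v^\top\Gamma v+5/2$. By (5) and (7), $\operatorname{tr}\Gamma=O(dL)$. Each eigenspace thus contributes $O(dL)$ to (2).

*The bound $O(dL^2/\log L)$.* We may assume $q\ge L/\log L$, so $d\ge\log L$. Round $T$ contributes at most $2$ over all directions. For the other rounds, only positive eigenvalues matter. Write $\lambda=e^{-\kappa}$. On octave $o$, with $\nu=\kappa2^o$,

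$$\lambda^{T-t}=\sum_{k\ge0}\omega_k\Big(2-\frac{T-t}{2^o}\Big)^k,\qquad\omega_k=e^{-2\nu}\frac{\nu^k}{k!}.$$

These coefficients are nonnegative and sum to at most one. Since $(3\nu/2)^k/k!\le e^{3\nu/2}$, they satisfy $\omega_k\le(2/3)^ke^{-\nu/2}$.

Apply (6) to each term. Use the regularized test, with matrix $\Gamma'_{o,k}$, if $\nu\le\log L$. Otherwise use the plain test, with matrix $\Gamma_{o,k}$. This leaves the term $-\frac14\sum_{t<T}\lambda^{T-t}D_t^2$ unused.

The identity parts of the matrices $V_0$ cost at most $1/2$ per octave. A regularized octave also charges at most $\delta D_t^2/4$ to each older round in its group. Such a round has $T-t<2^g2^o$, so its weight is at least $L^{-2^g}=g\delta$. It is charged by at most $g$ octaves, and the unused term covers these charges. Consequently

$$\rho_T^\lambda(v,c)-r_T(v,c)\le v^\top Yv+O(L),\qquad Y=\sum_{o,k}(2/3)^k\big(\Gamma'_{o,k}+L^{-1/2}\Gamma_{o,k}\big).$$

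The matrix $Y$ does not depend on $v$ or $\lambda$. Hence $R_T^\Lambda(u)\le\operatorname{tr}Y+O(dL)$.

By (5) and (7), $\operatorname{tr}\Gamma_{o,k}=O(dL+k)$. For a regularized test, $V_T\preceq V_0+C_o\preceq\delta^{-1}(V_0+\delta C_o)$, and $\log(1/\delta)=O(\sqrt L)$. Thus

$$\operatorname{tr}\Gamma'_{o,k}\le4\log\frac{\det(V_0+\delta C_o)}{\det V_0}+O(d\sqrt L+L+k).$$

The logarithms telescope within each group, to $O(dL)$ by (7). There are $O(L/g)$ groups and $O(L)$ octaves. Therefore

$$\operatorname{tr}Y=O\big(dL^2/g+dL^{3/2}+L^2\big)=O(dL^2/\log L).\qquad∎$$

**Proof of Theorem 1(b).** Put $n=\sqrt N$. Since $r_t(v,c)\le\frac12\langle v,\xi_t\rangle^2$, the directions with $\lambda\le1-1/n$ contribute at most $2n$ in total.

For the other directions, the middle term of (4) is nonpositive, and the last terms total at most $2N/n$. Jensen's inequality and $S_T(\lambda)\ge T\lambda^{T-1}$ show that the discounted mean $c$ satisfies

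$$\lambda^{T-1}c^2\le\frac1T\sum_{t\le T}\langle v,y_t\rangle^2.$$

The first terms of (4) therefore total at most $n/2$. ∎

**Proof of Theorem 1(c).** Directions with $\lambda\le1/2$ contribute at most $4$ in total. For the others, apply (4), noting that $n_1=1$ and

$$n_t-1-\lambda n_{t-1}\le(1-\lambda)n_{t-1}-\tfrac12.$$

This coefficient is at most $N$. If it is positive, then $n_{t-1}>1/(2(1-\lambda))>1$. That forces $(1-\lambda)(N-t+1)>3L$, so $\lambda^{N-t}\le2N^{-3}$.

The maximizing comparator has $\|u\|^2\le\sum_t\|y_t\|^2\le N$, so $\|z_t-u\|^2\le4N$. The middle terms thus total at most $4$. The last terms total at most

$$\sum_{t\le N}\frac2{n_t}\le2+\sum_{t<N}\Big(\frac4t+\frac{12L}{N-t}\Big)=O(L^2).\qquad∎$$

## C Proofs for Section 5.3

**Proof of Proposition 2.**

*The labels.* Use the first $n$ coordinate vectors $e_i$ for signals, and call the next $m$ coordinate vectors $h_1,\dots,h_m$. At least $m-1$ coordinates remain.

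Put $\eta=\mathcal E^{-1/2}$. Draw independent numbers $w_{j,i}$, for $j\le m$ and $i\le n$, with density $\eta^{-1}\cos^2(\pi w/(2\eta))$ on $[-\eta,\eta]$. This density vanishes at both ends and has Fisher information $\pi^2\mathcal E$. Let $w_j=\sum_iw_{j,i}e_i$, and let $W$ be the matrix with these columns.

Index the blocks of each window by $(k,i)$, with $0\le k<s$ and $1\le i\le n$, in lexicographic order. A block of length $b$ receives the amplitude

$$a=\sqrt{2^k\mathcal E/b}\le1/4.$$

Amplitudes are nondecreasing within a window.

Outside the windows, let $y_t=0$. In block $(k,i)$ of window $j$, the label has the following coordinates:

- along $e_i$, the value $a$;
- along $h_j$, a value $\pm1/2$ with mean $-aw_{j,i}$;
- along each $h_l$ with $l<j$, a value $\pm a\eta$ with mean $-aw_{l,i}$.

The other coordinates vanish, and all signs are independent given $W$. Then $\|y_t\|^2\le2a^2+1/4\le1$. Only finitely many label sequences occur. The construction ensures that

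$$\mathbb E[\langle h_j+w_j,y_t\rangle\mid W,y_{1:t-1}]=0\tag{8}$$

unless $t$ belongs to a window before $j$.

*The learner copies the signal.* Fix block $(k,i)$ of window $j$. Call it $J$, let $T$ be its last round, and put $\gamma=1-1/b$.

Rounds in earlier windows satisfy $T-t\ge LH_j\ge Lb$, so their weights $\gamma^{T-t}$ are at most $1/N$. On them, $(a-y_{t,i})^2\le1/16$. All other rounds before $J$ have $y_{t,i}\in[0,a]$, and their total weight is at most $b/e$. Responsiveness with $c=a$ gives, on every label sequence of the construction,

$$\sum_{t\in J}\gamma^{T-t}(x_{t,i}-a)^2\le\frac{a^2b}e+\frac1{16}+\frac{\mathcal E}{50}\le0.39\,a^2b.$$

The weights in $J$ sum to at least $0.632\,b$, and $0.39/0.632<(4/5)^2$. The weighted mean of $x_{t,i}$ over $J$ is therefore at least $a/5$. Taking expectations and applying Jensen's inequality yields

$$\sum_{t\in J}(\mathbb Ex_{t,i})^2\ge0.632\,b\cdot\frac{a^2}{25}\ge\frac{2^k\mathcal E}{40}.\tag{9}$$

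*Copying produces error in the hidden direction.* Fix $t\in J$. Let $U$ be the derivative, in $w_{j,i}$, of the log joint density of $(W,y_{1:t-1})$. For a fixed history, $x_t$ does not depend on $W$. Integration by parts in $w_{j,i}$ gives

$$\mathbb E[\langle h_j+w_j,x_t\rangle U]=-\mathbb Ex_{t,i}.$$

The parameter $w_{j,i}$ affects this history only through the $h_j$-coordinate in the blocks of window $j$ with signal $e_i$. A round of amplitude $a'$ carries Fisher information

$$\frac{a'^2}{1/4-a'^2w_{j,i}^2}\le5a'^2.$$

The squared amplitudes of these rounds sum to at most $2^{k+1}\mathcal E$. Their scores are independent and centered given $W$, so

$$\mathbb EU^2\le\pi^2\mathcal E+10\cdot2^k\mathcal E\le20\cdot2^k\mathcal E.$$

Cauchy–Schwarz and (9) now give

$$\sum_{t\in J}\mathbb E\langle h_j+w_j,x_t\rangle^2\ge\frac1{800}.\tag{10}$$

*One matrix collects all the errors.* Let $\sigma$ be the largest eigenvalue of $W^\top W$. It is at most $mn\eta^2\le1$. The matrix $\sigma I-W^\top W$ is positive semidefinite with rank at most $m-1$. It is therefore the Gram matrix of vectors $p_1,\dots,p_m$ supported on the unused coordinates. With an independent fair sign $\zeta$, the vectors

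$$v_j=\frac{h_j+w_j+\zeta p_j}{\sqrt{1+\sigma}}$$

are orthonormal. Let $\Lambda=\sum_j(1-1/H_j)v_jv_j^\top$, and let $u$ be the projection of $y_N$ onto its kernel. The kernel contributes a nonnegative amount to (2), and $\langle v_j,u\rangle=0$.

In direction $v_j$, each round of an earlier window has regret at least $-1/2$ and weight at most $1/N$. For every other round, (8) and averaging over $\zeta$ give

$$\mathbb Er_t(v_j,0)=\tfrac12\mathbb E\langle v_j,x_t\rangle^2\ge\tfrac14\mathbb E\langle h_j+w_j,x_t\rangle^2.$$

Weights in window $j$ are at least $(1-1/H_j)^{H_j}\ge1/4$. By (10), direction $v_j$ contributes at least $ns/12800-1/2$ in expectation. Sum over $j$ and select a realization whose regret is at least the mean.

If $d=2$, then $m=n=1$, and $v_1$ makes an angle of at most $\arctan\eta\le\eta$ with $h_1$. ∎

**From a small price to responsiveness.** Replace a randomized learner by its mean prediction given the past labels. Regret is convex in the predictions, so its worst-case excess does not increase. If a mean fails to exist, the excess was infinite. We may thus consider a deterministic learner with excess $\Delta$.

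Evaluate it with $\Lambda=\gamma e_ie_i^\top$, matching the last label on the kernel. By (1), the benchmark is at most $2L+6$. Under the prefix protocol this gives

$$\rho_T^\gamma(e_i,c)\le\Delta+2L+6.\tag{11}$$

Under the endpoint protocol, continue the labels after $T$ with $y_t=ce_i$. This changes no prediction up to $T$, and every later $r_t(e_i,c)$ is nonnegative. Hence

$$\rho_T^\gamma(e_i,c)\le\gamma^{-(N-T)}(\Delta+2L+6).\tag{12}$$

If every $H_j\le N/L$, then (1) bounds the benchmark of the matrix in Proposition 2 by $4m+2$. A responsive learner then has

$$\Delta\ge\frac{mns}{12800}-7m.\tag{13}$$

**Proof of Theorem 2.** The upper bound follows from Theorem 1(a), with $q\le d$, and Theorem 1(c). For the lower bound we may assume $\Delta\le L^2$.

We lay out the blocks for any parameters with

$$mn\le L/12,\qquad m\le\sqrt L,\qquad s\le L/10,\qquad\mathcal E\ge N^{1/5}.$$

Set $H_1=\lfloor N/L\rfloor$. Window $j$ starts at age $H_j$, and a block starting at age $A$ has length $b=\lceil20A/L\rceil$. If $A'$ is the age of the first round after window $j$, set $H_{j+1}=\lfloor A'/(2L)\rfloor$.

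While ages are at least $\sqrt N$, a block multiplies the age by at least $1-21/L\ge e^{-30/L}$. A window therefore multiplies it by at least $e^{-3n}$. By induction, all ages used are at least

$$N(3Le^{3n})^{-m}\ge\sqrt N.\tag{14}$$

The block lengths are nonincreasing, and the windows have the required separation. For $\gamma=1-1/b$, we have $\gamma^{-(N-T)}\le e^{2A/b}\le N^{1/10}$. Thus (12) makes the learner responsive. It remains only to check the dimension and the minimum block length.

Take $s=\lfloor L/10\rfloor$, $\mathcal E=N^{1/5}$ and

$$m=n=\min\{\lfloor(d+1)/3\rfloor,\ \lfloor\sqrt{L/12}\rfloor\}.$$

Then $n+2m-1\le d$ and $b\ge20\sqrt N/L\ge16\cdot2^s\mathcal E$. Inequality (13) gives $\Delta=\Omega(L\min\{d^2,L\})$. ∎

**Proof of Theorem 3.** The upper bounds are Theorem 1(a) and (b).

Suppose first that $2\le d\le N^{1/2-\varepsilon}$. We may assume $\Delta\le dL^2$. Take

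$$n=\lfloor d/2\rfloor,\quad m=\min\Big\{\lceil d/4\rceil,\Big\lfloor\frac{\varepsilon L}{4\log L}\Big\rfloor\Big\},\quad s=\lfloor\varepsilon L/2\rfloor,\quad\mathcal E=200dL^2.$$

Then $n+2m-1\le d$ and $\mathcal E\ge mn$, and (11) gives responsiveness.

Let $H_j=\lfloor N/(5L)^j\rfloor$. Window $j$ starts at age $H_j$ and has blocks of length $b_j=\lfloor H_j/(2ns)\rfloor$. Its ages exceed $H_j/2\ge2LH_{j+1}$. Since $(5L)^m\le N^{\varepsilon/2}$ and $2^s\le N^{\varepsilon/2}$,

$$b_j\ge\frac{N^{1-\varepsilon/2}}{dL},\qquad\frac{b_j}{16\cdot2^s\mathcal E}\ge\frac{N^\varepsilon}{3200L^3}\ge1.$$

This is a schedule, and (13) gives the first lower bound.

Now let $d\ge N^{1/4}$. Take $m=s=1$ and $n=\min\{d-1,\lfloor\sqrt N/100\rfloor\}$, and assume $\Delta\le n$. With $\mathcal E=2\sqrt N$, (11) gives responsiveness. Set $H_1=N-1$ and, starting in round one, use blocks of length $\lfloor(N-1)/n\rfloor\ge32\mathcal E$. Proposition 2 and (1) give

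$$\Delta\ge n/12800-2L-7=\Omega(\min\{d,\sqrt N\}).$$

For $2\le d\le N^{1/4}$, the bound $\Omega(d)$ follows from the first part with $\varepsilon=1/4$. ∎

**Proof of Corollary 1.** For the upper bounds, use Theorem 1 with $q\le2$. The evaluations behind (11) and (12) have rank one. In the proof of Theorem 2, take $m=1$ and $n=\min\{d-1,\lfloor L/12\rfloor\}$. In the proof of Theorem 3, take $m=1$. ∎

## D Proofs for Section 5.4

**Proof of Theorem 4, lower bound.** Theorem 3 of Anonymous (2026) is proved with one-dimensional squared losses. In our scaling, it states that for $\log\log N\ge8192$, every learner on $[-1,1]$ has worst-case endpoint excess over $2K_N(\lambda)$ of at least $(\log\log N)/2048$.

Feed a planar learner the labels $(y_t,0)$ and clip its first coordinate to $[-1,1]$. Clipping cannot increase that coordinate's loss. Evaluating with $\operatorname{diag}(\lambda,0)$ therefore gives $\Delta_N^{\rm E}(\alpha)\ge(\log L)/2048-2$. This proves the claim when $N\alpha^2\le L^4$.

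Otherwise, assume $\Delta\le L^2$ and use the layout from the proof of Theorem 2 with

$$m=n=1,\qquad s=\lfloor\tfrac1{10}\log(N\alpha^2)\rfloor,\qquad\mathcal E=\max\{\alpha^{-2},N^{1/5}\}.$$

By (14), every block has length at least $N/(4L^2)$. Also

$$16\cdot2^s\mathcal E\le16\max\{N(N\alpha^2)^{-0.9},\ N^{0.3}\}\le N/(4L^2),$$

so the layout is a schedule. The evaluations behind (12) are diagonal, and the matrix from Proposition 2 has angle at most $\mathcal E^{-1/2}\le\alpha$. All of them are permitted. Inequality (13) gives $\Delta=\Omega(\log(N\alpha^2))$. ∎

**Proof of Theorem 4, upper bound.** Take a grid of $[-\tan\alpha,\tan\alpha]$ that contains both endpoints, has mesh at most $N^{-1/2}$, and has $O(1+\alpha\sqrt N)$ points. Let $\mathcal V$ contain $(1,\tau)$ and $(\tau,1)$ for each grid point $\tau$.

For $0\le i\le\lceil\log_2N\rceil$, put $\kappa_i=2^i/N$, and let $z^i_t$ follow (3) with $n_t=S_t(e^{-\kappa_i})$. For $k\ge0$ and ages $0\le A<N$, define

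$$\psi_{0,k}(A)=e^{-A/N}(A/N)^k,\qquad\psi_{i,k}(A)=e^{-\kappa_iA}\frac{(\kappa_iA)^k}{k!}\quad(i\ge1).$$

These weights lie in $[0,1]$. Run the defensive rule with the tests

$$\beta_t(x)=\psi_{i,k}(N-t)\,\langle v,z_t^i-x\rangle\,\frac v{\|v\|^2},\qquad v\in\mathcal V,$$

and priors proportional to $2^{-k}$. Put

$$Q_t^i(v)=\tfrac12\langle v,x_t-y_t\rangle^2-\tfrac12\langle v,z_t^i-y_t\rangle^2,\qquad\ell=\log L+\log(1+N\alpha^2).$$

Since $\psi^2\le\psi$, the score of a test increases by at least $\psi_{i,k}(N-t)Q_t^i(v)/\|v\|^2$ in round $t$. Lemma 2 and $\|v\|^2\le2$ give

$$\sum_t\psi_{i,k}(N-t)Q_t^i(v)\le O(\ell+k).\tag{15}$$

An eigenspace with $\lambda<1/e$ contributes at most $4$. Otherwise write $\lambda=e^{-\kappa}$, and take the least $i$ with $\kappa_i\ge\kappa$. Expanding $e^{(\kappa_i-\kappa)A}$ gives $\lambda^A=\sum_k\omega_k\psi_{i,k}(A)$. Here $\omega_k=(1-\kappa/\kappa_i)^k$ if $i\ge1$, and $\omega_k=(1-\kappa N)^k/k!$ if $i=0$. In both cases $0\le\omega_k\le2^{1-k}$. By (15),

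$$Q(v):=\sum_t\lambda^{N-t}Q_t^i(v)\le O(\ell)\qquad(v\in\mathcal V).$$

Along $(1,\tau)$ or $(\tau,1)$, $Q$ is a quadratic in $\tau$ whose leading coefficient has absolute value at most $2N$. Between adjacent grid points it exceeds the larger endpoint value by at most $1/2$. Every permitted unit eigenvector is a multiple of a vector on one of these two segments, by a factor of absolute value at most one. Hence $Q(v)\le O(\ell)$ for these eigenvectors too.

It remains to add the regret of $z^i$. With $\gamma=e^{-\kappa_i}\le\lambda$,

$$\frac1{S_t(\gamma)}=1-\gamma+\frac{\gamma^t}{S_t(\gamma)}\le\kappa_i+\frac1t\le\kappa_i+\frac1{S_t(\lambda)}.$$

By Lemma 1, the regret of $z^i$ on the eigenspace is at most $2K_N(\lambda)+2\kappa_iS_N(\lambda)$. The product $\kappa_iS_N(\lambda)$ is at most $1$ when $i=0$, and at most $2\kappa/(1-e^{-\kappa})\le4$ otherwise. Summing over the eigenspaces gives $R_N^\Lambda(u)\le B_N(\Lambda)+O(\ell)$. ∎
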